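# One Sigmoid Neuron Attains the Worst-Case Rates of Gradient Descent Ascent in Federated Deep AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Without the Polyak-Łojasiewicz (PL) condition, the FMGDA algorithm for federated deep AUC maximization is stated to find an $\epsilon$-stationary point in $\tilde O(\epsilon^{-2})$ rounds, with $\tilde O(\epsilon^{-3}/N)$ samples on each of $N$ clients. We show that both rates are attained, up to logarithms, on one fixed problem: a single bias-free sigmoid neuron with bounded, separable, scalar data. This holds with probability 0.99 for the recommended schedule with small step constants, from an explicit open set of starting points. The clients must either be identically distributed or draw one larger batch per round. Without some such condition, we show that the stated guarantee of FMGDA is false.

For noiseless gradient descent ascent with small constant steps, we determine the complexity on this neuron up to constants. For non-increasing $\omega$, some data distribution forces order $\epsilon^{-2}\omega(\log\frac1\epsilon)$ steps if $\int^\infty\omega<\infty$. If the integral diverges, no smooth, lower-bounded nonconvex-strongly-concave problem does so. Our lower bounds concern these methods, not arbitrary algorithms.

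## 1 Introduction

The area under the ROC curve (AUC) is a standard criterion for classifiers on imbalanced data. Its square surrogate has a min-max form that decomposes over examples (Ying et al., 2016), which makes it suitable for federated learning. Guo et al. (2020) and Yuan et al. (2021) obtained fast federated rates for this form under the PL condition.

Anonymous (n.d.), which we call the source paper, objects that even the network $h(m;x)=m_1\,\mathrm{sigmoid}(m_2x)$ has a saddle point and so violates PL. It proposes FMGDA and states the slower rates above. However, a trajectory may simply avoid a saddle. The known oracle lower bounds do not settle the matter either, because they use synthetic functions that change with $\epsilon$. It remains possible that FMGDA is polynomially faster on every fixed network and data distribution.

We rule this out with the source paper's own two-parameter network. A neuron without a bias can sharpen its threshold at $x=1$ only by working in its exponential tail, so slope $s$ requires an output weight of order $e^s$. If the negatives are uniform next to the positives, the excess loss at slope $s$ is of order $1/s$. The result is an infinite valley with bounded curvature, whose floor has gradient of order $1/(r\log^2r)$ at distance $r$.

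**Contributions**

- We give one fixed instance on which FMGDA needs $\tilde\Theta(\epsilon^{-2})$ rounds and $\tilde\Theta(\epsilon^{-3}/N)$ samples per client (Corollary 1). This is for the recommended schedule with small step constants, under Assumptions 2 and 3 on the start and the clients. After $K$ rounds the objective gap is still $\Omega(1/\log K)$.
- For noiseless small-step gradient descent ascent (GDA), we find the exact order of the complexity for a family of data distributions (Theorem 3). An integral test then shows that, on the scale $\epsilon^{-2}\omega(\log\frac1\epsilon)$, this neuron is as hard for GDA as any fixed smooth problem (Corollary 2).
- We show that Corollary 1 of the source paper fails for heterogeneous clients with constant batch size (Proposition 1). None of our proofs uses that result.

## 2 Related Works

Table 1: Evidence that stationarity rates cannot be improved.

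| Reference | Instance | Methods | Result |
|---|---|---|---|
| Carmon et al. (2020); Arjevani et al. (2023) | synthetic, depends on $\epsilon$ | all first-order | $\Omega(\epsilon^{-2})$ gradients, $\Omega(\epsilon^{-3})$ samples |
| Cartis et al. (2010) | synthetic, one for each $\delta>0$ | steepest descent | $\Omega(\epsilon^{-2+\delta})$ steps |
| Kranz et al. (2025) | fixed networks | gradient flow | weights diverge |
| Corollary 1 | one fixed neuron | FMGDA | $\tilde\Theta(\epsilon^{-2})$ rounds, $\tilde\Theta(\epsilon^{-3}/N)$ samples |
| Theorem 3 | the same | GDA | $\Theta(\epsilon^{-2}/\log^2\frac1\epsilon)$ steps |

### 2.1 Federated AUC Maximization and Minimax

The PL condition remains in use for federated AUC maximization (Vangapally et al., 2026). FMGDA avoids it by using recursive momentum (Cutkosky & Orabona, 2019) with local steps, as in STEM (Khanduri et al., 2021). Our error recursions follow these two works. Our potential function is of the type used by Yang et al. (2020). Zhang et al. (2026) prove $\Omega(\kappa^{3/2}\epsilon^{-3})$ oracle bounds for nonconvex-strongly-concave problems by lifting a synthetic minimization instance.

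### 2.2 Slow Convergence on a Fixed Function

Cartis et al. (2010) construct slow examples by interpolation. Gratton et al. (2024) observe that summability improves the rate of steepest descent on a fixed function to $o(\epsilon^{-2})$. The easy half of our integral test rests on the same observation. Siegel & Wojtowytsch (2023) give integrability criteria for convex gradient flows. What we add is that an actual learning problem reaches the boundary allowed by summability.

### 2.3 Minima at Infinity

Network losses need not attain their infimum (Petersen et al., 2021). Kranz et al. (2025) prove divergence of gradient flow and record the $O(\sqrt t)$ bound on the weights, whose discrete form we use. They leave discrete and stochastic methods open for lack of Hessian control. Martinelli et al. (2025) describe channels whose slope decays like $r^{-3}$ while the curvature grows like $r^2$. Our valley has slope close to $r^{-1}$ and bounded curvature, so it is slow even within the smoothness assumptions of the theory.

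## 3 Preliminaries

**Notations:** Let $\sigma(u)=1/(1+e^{-u})$. Norms are Euclidean, and a bar denotes the average over clients. The constants $c,C>0$ may change from line to line. They may depend on the law $\nu$, the starting point or level $v$, and the step ratio $\tau$ introduced below. They do not depend on $N,B,q,T,\epsilon$ or the client split, unless we say so. We write $A\asymp A'$ for $cA'\le A\le CA'$.

Let $h(x)=m_1\sigma(m_2x)$, $\theta=(m_1,m_2,a,b)$ and $z=(\theta,w)$. With class prior $1/2$, the min-max AUC loss of an example $\xi=(x,y)$ is
$$f(z;\xi)=\tfrac12(h(x)-a)^2\,\mathbb I_{[y=1]}+\tfrac12(h(x)-b)^2\,\mathbb I_{[y=-1]}-(1+w)\,y\,h(x)-\tfrac14w^2 .$$

Given a probability law $\nu$ on $(0,1]$, define the data distribution $\mathcal D$ as follows. With probability $1/2$ the example is $(1,+1)$. Otherwise it is $(1+U,-1)$ with $U\sim\nu$. Put
$$F=\mathbb E_{\mathcal D}f,\qquad \Phi(\theta)=\max_wF(\theta,w),\qquad V=2\Phi-F\ \ge\ \Phi .$$
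Appendix A shows that $\Phi^*=\inf\Phi=-1/4$. The best linear scorer $x\mapsto kx$ has value $\Phi_{\rm lin}=-(\mathbb EU)^2/(4\,\mathbb EU^2)$.

Our rates are expressed through
$$\psi(s)=\mathbb E\big[Ue^{-2sU}\,\mathbb I_{[U\le1/2]}\big],\qquad\text{which satisfies }-\psi\le\psi'\le0. \tag{1}$$
For uniform $\nu$ we have $\psi(s)\asymp(1+s)^{-2}$ and $\Phi_{\rm lin}=-3/16$.

## 4 Algorithm

We write FMGDA with dual step $\gamma$, primal step $\tau\gamma$, momentum parameter $\alpha\in(0,1]$, period $q$ and batch size $B$. Let $S=\mathrm{diag}(\tau,\tau,\tau,\tau,-1)$. Client $i$ samples independently from $\mathcal D_i$, where $\frac1N\sum_i\mathcal D_i=\mathcal D$.

**Algorithm 1 (FMGDA).** Each client starts at $z_0$ and sets $g_{1,i}=\nabla f(z_0;\mathcal B_{0,i})$ with $|\mathcal B_{0,i}|=qB$. For $t=1,\dots,T$:

1. If $q\mid t$, replace every $g_{t,i}$ by $\bar g_t$ and set $z_{t,i}=\bar z_{t-1}-\gamma S\bar g_t$. Otherwise set $z_{t,i}=z_{t-1,i}-\gamma Sg_{t,i}$.
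2. Draw a batch $\mathcal B_{t,i}$ of size $B$ and set
$$g_{t+1,i}=\nabla f(z_{t,i};\mathcal B_{t,i})+(1-\alpha)\big(g_{t,i}-\nabla f(z_{t-1,i};\mathcal B_{t,i})\big).$$

Let $K=T/q$ be the number of rounds, $H=q\gamma$ the step length per round, and $\Gamma=T\gamma=HK$ the total step length.

The source paper recommends $T=N^2q^3$. With this choice, the step $\eta_t$ in its Corollary 1 equals $1/(12Lq)$ for all $t\le T$. So the *recommended schedule* is
$$T=N^2q^3,\qquad \gamma=\frac Hq,\qquad \alpha=\frac5{12BNq^2}+\frac1{2880N^2q^3}, \tag{2}$$
where $H$ and $\tau$ are small constants. In particular $K=(NT)^{2/3}$.

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1 (Data).** *The law $\nu$ gives positive mass to both $(0,\frac12]$ and $[\frac34,1]$.*

**Assumption 2 (Start).** *The point $z_0$ has $m_2<0$ and $V(z_0)<\Phi_{\rm lin}$.*

This is an open condition. By Lemma 1, it holds for every $m_2<0$ once the other four variables are set to their optimal values.

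**Assumption 3 (Clients).** *Either (i) $\mathcal D_i=\mathcal D$ for all $i$, or (ii) the split is arbitrary and the batches drawn at times $q\mid t$ have size $qB$.*

Option (ii) at most doubles the sample cost. Section 5.3 explains why we include it.

By Lemma 2, the sample gradients and Hessians are uniformly bounded on the region that the iterates visit. Thus the source paper's smoothness, variance and heterogeneity conditions hold on that region with constants independent of $\epsilon$.

### 5.2 Lower Bounds and Matching Upper Bounds

The first result does not refer to an algorithm. All proofs are in the appendices.

**Theorem 1.** *Let Assumption 1 hold and fix $v<\Phi_{\rm lin}$. Every $\theta$ with $\Phi(\theta)\le v$ satisfies, with $s=|m_2|$,*
$$|m_1|\asymp e^s,\qquad \|\nabla\Phi(\theta)\|\ge c\,\psi(s)e^{-s},\qquad \Phi(\theta)-\Phi^*\ge c\int_s^\infty\psi .$$

**Theorem 2.** *Let Assumptions 1–3 hold. There is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, there is $H_0>0$ with the following property. Suppose that $H\le H_0$ and $\alpha\ge1/(3BNq^2)$, and put*
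$$\delta=H+\frac{\Gamma\alpha}{NB}+\Gamma H^2q^2\alpha^2,\qquad s_\Gamma=\tfrac12\log(2+\Gamma).$$
*Then, with probability at least $1-C\delta$,*
$$\min_{t\le T}\|\nabla\Phi(\bar\theta_t)\|^2\ge\frac{c\,\psi(s_\Gamma)^2}{2+\Gamma},\qquad \min_{t\le T}\Phi(\bar\theta_t)-\Phi^*\ge c\int_{s_\Gamma}^\infty\psi,\qquad \frac1T\sum_{t<T}\|\nabla\Phi(\bar\theta_t)\|^2\le\frac C\Gamma .$$
*Here $\tau_0$ depends only on $\nu$ and $z_0$, and $H_0$ only on these and $\tau$.*

**Corollary 1.** *Let Assumption 2 hold and use the schedule (2), with $\tau$ and then $H$ fixed and sufficiently small. The constants may depend on $H$. Each of the following holds with probability at least $0.99$.*

*(a) For uniform $\nu$, under Assumption 3,*
$$\frac c{K\log^4(2K)}\le\min_{t\le T}\|\nabla\Phi(\bar\theta_t)\|^2\le\frac CK,\qquad \min_{t\le T}\Phi(\bar\theta_t)-\Phi^*\ge\frac c{\log(2K)} .$$

*(b) Fix $u\in(0,\frac12]$. Let four clients hold one example each, namely $(1,+1)$, $(1,+1)$, $(1+u,-1)$ and $(2,-1)$. Then unmodified FMGDA has $\min_{t\le T}\|\nabla\Phi(\bar\theta_t)\|^2\ge cK^{-1-2u}$.*

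**Remark 1 (Complexity).** In case (a), producing an $\epsilon$-stationary averaged iterate with probability above $0.01$ requires
$$K=\Omega\Big(\frac{\epsilon^{-2}}{\log^4(1/\epsilon)}\Big),\qquad T=\Omega\Big(\frac{\epsilon^{-3}}{N\log^6(1/\epsilon)}\Big).$$
So neither exponent can be improved for this schedule, and the speedup in $N$ is no better than linear. Reaching objective gap $\epsilon$ takes $e^{\Omega(1/\epsilon)}$ rounds. Case (b) comes arbitrarily close to both exponents with a finite dataset.

With exact gradients and $q=1$, Algorithm 1 is GDA: $z_{t+1}=z_t-\gamma S\nabla F(z_t)$. Let $K_\epsilon$ be the first $t$ with $\|\nabla\Phi(\theta_t)\|\le\epsilon$. In the next two statements, $\tau$ and then $\gamma$ are fixed and sufficiently small for the problem at hand, and the constants may depend on $\gamma$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For small $\epsilon$, define $s_\epsilon$ by $\psi(s_\epsilon)e^{-s_\epsilon}=\epsilon$. Then GDA has*
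$$K_\epsilon\asymp\psi(s_\epsilon)\,\epsilon^{-2}.$$

For uniform $\nu$, this is $\epsilon^{-2}/\log^2\frac1\epsilon$. For the four examples above, it is $\epsilon^{-(2+2u)/(1+2u)}$.

**Corollary 2 (Integral test).** *Let $\omega:[1,\infty)\to(0,\infty)$ be non-increasing, and consider the property*
$$\liminf_{\epsilon\to0}\ \frac{K_\epsilon}{\epsilon^{-2}\,\omega(\log\frac1\epsilon)}>0. \tag{3}$$

*(a) If $\int_1^\infty\omega<\infty$, there is a law $\nu$ for which (3) holds on our neuron from every start satisfying Assumption 2.*

*(b) If $\int_1^\infty\omega=\infty$, then (3) fails for every $F$, in any dimension, that has a Lipschitz gradient, is strongly concave in $w$, and has $\Phi$ bounded below.*

**Remark 2 (Scope).** These are not oracle lower bounds, since a method that knows the structure can jump along the valley. They concern the surrogate $\Phi$, as the source paper's guarantees do. The ranking itself is already perfect throughout the valley.

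### 5.3 Noise Created by Averaging

At a synchronization, each local model jumps to the average. Step 2 then estimates the change of gradient across this jump from a single batch. For heterogeneous clients the jump can have constant length, and the resulting error persists for about $1/\alpha$ steps.

**Proposition 1.** *Let $N=2$, $\theta,w\in\mathbb R$, $z_0=0$, and*
$$f_i(\theta,w;\xi)=\tfrac12\theta^2+(-1)^i\theta+\xi\cos\theta-\tfrac12w^2,\qquad \xi\text{ uniform on }\{-1,1\}.$$
*Run unmodified FMGDA with the schedule (2), any fixed $B$, and any fixed $\tau,H\in(0,1]$. There is $c>0$, depending on $B,\tau,H$, such that for all large $q$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\bar\theta_t)\|^2\ge c\,T^{-1/3}.$$

This problem satisfies Assumptions 1–4 of the source paper globally, yet its Corollary 1 bounds the same quantity by $O(T^{-2/3}\log T)$. The gap is in the last step of its inequality (54), which omits the factor $q-1$ from its Lemma 4. On our AUC instance, Assumption 3 removes this difficulty.

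## 6 Conclusion

The one-neuron network that the source paper uses against the PL condition also shows that the exponents of FMGDA's recommended schedule cannot be improved. For small-step GDA, the same neuron attains every lower bound of the form $\epsilon^{-2}\omega(\log\frac1\epsilon)$, with $\omega$ non-increasing, that summability permits. Faster guarantees for deep AUC maximization therefore need a different method or schedule, or further assumptions on the network, the data or the start.

## A Appendix

### A.1 Basic Lemmas

Let $m_2=-s<0$ and $\rho=h(1)$, so that $m_1=\rho(1+e^s)$. Then $h(1)-h(1+u)=\rho Z_s(u)$, where
$$Z_s(u)=1-\frac{1+e^s}{1+e^{s(1+u)}}=(1-e^{-su})\,\sigma(s(1+u)).$$
Put $\mu_k(s)=\mathbb EZ_s(U)^k$, $R=\mu_1^2/\mu_2$ and $d=h(1)-\mathbb Eh(1+U)=\rho\mu_1$. We use the coordinates
$$\hat a=a-\rho,\qquad \hat b=b-\rho(1-\mu_1),\qquad \hat w=w+d,\qquad \hat\rho=\rho\sqrt{\mu_2}-\sqrt R .$$
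Expanding $f$ gives $4F=\hat a^2+\hat b^2+\rho^2\mu_2-2\rho\mu_1-\hat w^2$. Therefore
$$4\Phi=\hat a^2+\hat b^2+\hat\rho^2-R(s),\qquad 4V=W-R(s),\qquad W:=\hat a^2+\hat b^2+\hat\rho^2+\hat w^2. \tag{4}$$

If $m_2=0$, then $h$ is constant and $\Phi\ge0$. The linear involution
$$(m_1,m_2,a,b)\mapsto(-m_1,-m_2,a-m_1,b-m_1) \tag{5}$$
shifts $h$, $a$ and $b$ by the same amount, so it preserves $\Phi$.

**Lemma 1.** *Under Assumption 1, $R'>0$ on $(0,\infty)$, $R(0^+)=-4\Phi_{\rm lin}$ and $R(\infty)=1$. For every $s_0>0$, we have $R'\asymp\psi$ on $[s_0,\infty)$, with constants depending on $s_0$.*

*Proof.* The two limits follow from $Z_s(u)/s\to u/2$ as $s\to0$ and $Z_s(u)\to1$ as $s\to\infty$. Define
$$\lambda(u)=\partial_s\log Z_s(u)=\frac u{e^{su}-1}+(1+u)\,\sigma(-s(1+u)).$$
The two formulas for $Z$ give
$$e^{-su}\le1-Z\le2e^{-su},\qquad \tfrac12ue^{-su}\le Z\lambda=\partial_sZ\le ue^{-su}+2e^{-s}. \tag{6}$$
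In particular $Z$ increases with $s$, so $\mu_1\asymp\mu_2\asymp1$ on $[s_0,\infty)$.

Up to a positive factor depending only on $s$, $Z_s(u)$ equals $\int_1^{1+u}\sigma'(sx)\,dx$. Also $\sigma''(x)/\sigma'(x)=-\tanh(x/2)$. Hence $\lambda(u)$ is a function of $s$ minus the average of $x\tanh(sx/2)$ over $[1,1+u]$ with weight $\sigma'(sx)$. It follows that $\lambda$ strictly decreases in $u$, while $Z$ strictly increases.

Let tildes refer to an independent copy of $U$, and put $\rho_*=\mu_1/\mu_2\ge1$. Differentiating and then symmetrizing gives
$$R'=2\rho_*\,\mathbb E[(1-\rho_*Z)Z\lambda]=\frac{\mu_1}{\mu_2^2}\,\mathbb E\big[Z\tilde Z(\lambda-\tilde\lambda)(\tilde Z-Z)\big]. \tag{7}$$
The last integrand is nonnegative, and it is positive when $U\ne\tilde U$. So $R'>0$.

For the upper bound, the first expression in (7), together with (6), gives
$$R'\le C\,\mathbb E[(1-Z)Z\lambda]\le C(\psi+e^{-s}).$$
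By (1), $\psi(s)\ge\psi(0)e^{-s}$, so $R'\le C\psi$.

For the lower bound, restrict the last expectation in (7) to $U\le\frac12$ and $\tilde U\ge\frac34$. There $\lambda\ge\frac12e^{-s/2}$ and $\tilde\lambda\le Ce^{-3s/4}$. For large $s$ we therefore have $\lambda-\tilde\lambda\ge\lambda/2$, and (6) gives $\tilde Z\ge\frac12$ and $\tilde Z-Z\ge\frac12e^{-sU}$. The integrand is then at least $\frac1{16}Ue^{-2sU}$, so $R'\ge c\psi$. Continuity and positivity cover the remaining compact range of $s$. □

**Lemma 2.** *Fix $v<\Phi_{\rm lin}$ and let $\mathcal S=\{z:m_2<0,\ V(z)\le v\}$. On $\mathcal S$:*

1. *$s\ge s_0$ for some $s_0>0$, $\rho\asymp1$, and $W\le1$.*
2. *The gradients and Hessians of $d$, $V$ and $f(\cdot;\xi)$ are bounded, uniformly over $\xi$ in the support of $\mathcal D$.*
3. *$W\le C\big(\|\nabla V\|^2+\psi(s)^2\big)$.*

*Proof.* (1) By (4), $R(s)\ge-4v>R(0^+)$ and $W\le R\le1$. The first inequality gives $s\ge s_0$. Moreover $\rho^2\mu_2-2\rho\mu_1\le4v<0$, so $-2v\le\rho\le2\mu_1/\mu_2$.

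(2) For $x\in[1,2]$ and $j=0,1,2$, we have $|m_1\sigma^{(j)}(-sx)|\le m_1\sigma(-s)=\rho$. So $h(x)$ and its first two derivatives in $(m_1,m_2)$ are bounded. By part 1, $a$, $b$ and $w$ are bounded too. The claim follows from the formula for $f$ and from $V=F+\frac12(w+d)^2$.

(3) We have $\hat a=2\partial_aV$, $\hat b=2\partial_bV$ and $\hat w=2\partial_wV$. It remains to bound $\hat\rho$. For bounded $s$ this is trivial, because $\psi\ge c$.

For large $s$, vary $s$ while fixing $m_1,\hat a,\hat b,\hat w$. By the bounds on $h$, this curve has bounded speed at the given point. Along it,
$$\frac{d\hat\rho}{ds}=-\rho\,\sigma(s)\sqrt{\mu_2}+\rho(\sqrt{\mu_2})'-(\sqrt R)'\le-c,$$
because $\mu_2'\to0$ by (6). Since $4\,dV/ds=2\hat\rho\,d\hat\rho/ds-R'$, we obtain $|\hat\rho|\le C(\|\nabla V\|+\psi)$. □

### A.2 A Descent Inequality

Fix $V(z_0)<v_1<v<\Phi_{\rm lin}$ and put $\beta=v_1-V(z_0)$. Let $\phi$ be smooth and non-increasing, equal to $1$ on $(-\infty,v_1]$ and to $0$ on $[v,\infty)$. For $m_2<0$, define
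$$P(z;\xi)=\phi(V(z))\,\nabla f(z;\xi),\qquad \tilde V(z)=-\int_{V(z)}^\infty\phi ,$$
and set both to zero for $m_2\ge0$. Write $P(z)$ and $P_i(z)$ for the means of $P(z;\xi)$ under $\mathcal D$ and $\mathcal D_i$.

These functions are smooth and vanish outside the closed set $\mathcal S$. By Lemma 2, $P(\cdot;\xi)$, $\tilde V$ and $\nabla\tilde V$ are bounded and Lipschitz on all of $\mathbb R^5$, uniformly in $\xi$. Furthermore,
$$\tilde V(z)\le\tilde V(z_0)+\beta\quad\Longrightarrow\quad z\in\mathcal S\ \text{ and }\ P(z;\xi)=\nabla f(z;\xi). \tag{8}$$

**Lemma 3.** *On $\mathcal S$ we have $\|\nabla F\|\asymp\|\nabla V\|\ge c\|\nabla\Phi\|$. If $\tau$ and then $\gamma$ are small enough, then for all $z,g\in\mathbb R^5$,*
$$\tilde V(z-\gamma Sg)\le\tilde V(z)-c\gamma\big(\|P(z)\|^2+\|g\|^2\big)+C\gamma\|g-P(z)\|^2. \tag{9}$$

*Proof.* Let $\Delta=\nabla\Phi-\nabla_\theta F=\frac12\hat w\nabla d$. Since $\nabla_wF=-\hat w/2$, we have $\|\Delta\|\le\kappa\|\nabla_wF\|$ on $\mathcal S$ for some $\kappa\ge1$. Now
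$$\nabla F=(\nabla\Phi-\Delta,\ \nabla_wF),\qquad \nabla V=(\nabla\Phi+\Delta,\ -\nabla_wF).$$
Both norms are comparable to $\|\nabla\Phi\|+\|\nabla_wF\|$. For $\tau\le\tau_0=1/(2\kappa^2)$,
$$\langle\nabla V,S\nabla F\rangle=\tau\|\nabla\Phi\|^2-\tau\|\Delta\|^2+\|\nabla_wF\|^2\ge c\|\nabla F\|^2. \tag{10}$$
Inserting the factor $\phi$ gives $\langle\nabla\tilde V,SP\rangle\ge c\|P\|^2$ and $\|\nabla\tilde V\|\le C\|P\|$ everywhere. By smoothness, the step changes $\tilde V$ by at most
$$-c\gamma\|P\|^2+C\gamma\|P\|\,\|g-P\|+C\gamma^2\|g\|^2 .$$
Young's inequality and $\|g\|^2\le2\|P\|^2+2\|g-P\|^2$ give (9). □

## B Proof of Theorems

### B.1 Proof of Theorem 1

By (5) we may assume $m_2<0$. With $w=-d$, the point lies in $\mathcal S$, so $m_1=\rho(1+e^s)\asymp e^s$. By (4) and Lemma 1,
$$4(\Phi-\Phi^*)\ge1-R(s)\ge c\int_s^\infty\psi .$$
Now vary $s$ while fixing $\hat a,\hat b,\hat\rho$. Then $\rho=(\hat\rho+\sqrt R)/\sqrt{\mu_2}$ has a bounded derivative, and so do $a$ and $b$. Hence $\|d\theta/ds\|\le Ce^s$. Along this curve $|d\Phi/ds|=R'/4\ge c\psi$, which gives the gradient bound. □

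### B.2 Proof of Theorem 2 and Corollary 1

We run Algorithm 1 with $P(\cdot;\xi)$ in place of $\nabla f(\cdot;\xi)$, using the same samples. We will show that the two runs agree with probability at least $1-C\delta$. Throughout, $g_{t,i}$ denotes the value after any averaging. Note that $\bar z_t=\bar z_{t-1}-\gamma S\bar g_t$ for all $t$.

Let $e_{t,i}=g_{t,i}-P_i(z_{t-1,i})$, with $e_{0,i}=0$. For $t\ge1$, let $n_{t,i}$ be
$$P(z_{t,i};\mathcal B_{t,i})-(1-\alpha)P(z_{t-1,i};\mathcal B_{t,i})$$
minus its conditional mean. Let $n_{0,i}=P(z_0;\mathcal B_{0,i})-P_i(z_0)$. These noise terms are orthogonal in $L^2$ across times and clients. They satisfy
$$e_{t+1,i}=(1-\alpha)e_{t,i}+n_{t,i}\quad(q\nmid t+1),\qquad \bar e_{t+1}=(1-\alpha)\bar e_t+\bar n_t\quad(\text{all }t). \tag{11}$$

For a family $(u_i)$ indexed by clients, write $[\![u]\!]^2=\frac1N\sum_i\mathbb E\|u_i\|^2$. Define the finite quantities
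$$X_t=[\![z_t-\bar z_t]\!]^2,\qquad \mathsf G=\sum_{t=1}^T\mathbb E\|\bar g_t\|^2,\qquad \mathsf Y=\sum_{t=1}^T[\![g_t-\bar g_t]\!]^2,\qquad \mathsf M=\sum_{t=0}^{T-1}[\![n_t]\!]^2 .$$
Let $\chi=0$ under Assumption 3(i) and $\chi=1$ under Assumption 3(ii). Write $t_0=q\lfloor t/q\rfloor$.

**Step 1: disagreement between models.** We have $z_{t,i}-\bar z_t=-\gamma S\sum_{k=t_0+1}^t(g_{k,i}-\bar g_k)$. By Cauchy–Schwarz,
$$\sum_{t\le T}X_t\le H^2\mathsf Y,\qquad \sum_{1\le t\le T,\ q\mid t}X_{t-1}\le q\gamma^2\mathsf Y. \tag{12}$$

**Step 2: disagreement between directions.** For $t>t_0$, (11) gives
$$g_{t,i}=P_i(z_{t-1,i})+(1-\alpha)^{t-t_0}\big(\bar g_{t_0}-P_i(z_{t_0-1,i})\big)+\sum_{k=t_0}^{t-1}(1-\alpha)^{t-1-k}n_{k,i},$$
where the middle term is absent if $t_0=0$. Centering over clients removes terms that do not depend on $i$, and it does not increase $[\![\cdot]\!]$.

Replace the two local models by their averages. This costs at most $C(X_{t-1}+X_{t_0-1})$ in mean square, with $X_{-1}=0$. Apart from the noise, what remains is
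$$P_i(\bar z_{t-1})-(1-\alpha)^{t-t_0}P_i(\bar z_{t_0-1}),$$
again without the second term if $t_0=0$. If $\chi=0$, this does not depend on $i$. If $\chi=1$, its norm is at most $C$ when $t_0=0$, and at most $C(q\alpha+\gamma\sum_{k=t_0}^{t-1}\|\bar g_k\|)$ otherwise.

Sum over $t$ and use (12). For small $H$ the resulting term $CH^2\mathsf Y$ is absorbed on the left, and
$$\mathsf Y\le Cq\mathsf M+C\chi\big(q+Tq^2\alpha^2+H^2\mathsf G\big). \tag{13}$$

**Step 3: noise.** We have $[\![n_0]\!]^2\le C/(qB)$. For $t\ge1$, boundedness and Lipschitz continuity of $P(\cdot;\xi)$ give
$$[\![n_t]\!]^2\le\frac{C\big(\alpha^2+[\![z_t-z_{t-1}]\!]^2\big)}{|\mathcal B_{t,i}|}.$$
The displacement satisfies
$$[\![z_t-z_{t-1}]\!]^2\le2\gamma^2\big(\mathbb E\|\bar g_t\|^2+[\![g_t-\bar g_t]\!]^2\big)+2X_{t-1}\mathbb I_{[q\mid t]}.$$
The batches at times $q\mid t$ have size $q^\chi B$. With $A=1/q+T\alpha^2+\gamma^2\mathsf G$, (12) therefore gives
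$$B\mathsf M\le C\big(A+q^{1-\chi}\gamma^2\mathsf Y\big).$$
For both values of $\chi$, (13) gives $q^{1-\chi}\gamma^2\mathsf Y\le CH^2(\mathsf M+A)$. Absorbing the term in $\mathsf M$ and returning to (13), we get
$$\mathsf M\le CA/B,\qquad \mathsf Y\le C\big(q+Tq^2\alpha^2+H^2\mathsf G\big). \tag{14}$$

**Step 4: total error.** Let $\mathcal E=\gamma\sum_{t=1}^T\|\bar g_t-P(\bar z_{t-1})\|^2$. By (11) and orthogonality, $\sum_t\mathbb E\|\bar e_t\|^2\le\mathsf M/(N\alpha)$. Using (12), (14) and $1/(BN\alpha)\le3q^2$,
$$\mathbb E\mathcal E\le C\gamma\Big(\frac{\mathsf M}{N\alpha}+H^2\mathsf Y\Big)\le C\delta+CH^2\gamma\mathsf G .$$
Since $\tilde V$ is bounded, summing (9) gives $\gamma\mathsf G\le C(1+\mathbb E\mathcal E)$. Hence $\mathbb E\mathcal E\le C\delta$ for small $H$. By Markov's inequality and (9), with probability at least $1-C\delta$,
$$\max_{t\le T}\tilde V(\bar z_t)\le\tilde V(z_0)+\frac\beta2,\qquad \gamma\sum_{t=1}^T\big(\|P(\bar z_{t-1})\|^2+\|\bar g_t\|^2\big)\le C. \tag{15}$$

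**Step 5: the two runs agree.** Work on the event (15), and let $Y=\max_{t\le T,\,i}\|g_{t,i}-\bar g_t\|$. Every local model is within $HY$ of the average. Before averaging,
$$\|g_{t+1,i}-(1-\alpha)g_{t,i}\|\le C\big(\alpha+\|z_{t,i}-z_{t-1,i}\|\big).$$
By (15) and Cauchy–Schwarz, a client travels at most $C\sqrt H+2HY$ in one round, including the jump to the average.

Unroll the last display from the latest synchronization, or from $\|g_{1,i}\|\le C$ in the first round. Since $\sum_k\alpha(1-\alpha)^k\le1$, we get $Y\le C(1+HY)$, so $Y\le C$. All local models are thus within $CH$ of the average. For small $H$, (15) and (8) then apply at every query point, and the two runs coincide.

**Step 6: conclusion.** By (15) and Cauchy–Schwarz, $\|\bar z_t-z_0\|\le C\sqrt\Gamma$. Since $m_1\asymp e^s$, every averaged iterate has $s\le s_\Gamma+C$. Theorem 1 and (1) give the two lower bounds. The upper bound follows from (15) and Lemma 3. This proves Theorem 2.

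Under the schedule (2), we have $1/(3BNq^2)\le\alpha\le1/(2Nq^2)$ and $\Gamma=HN^2q^2$. Hence $\delta\le2H$, and $C\delta\le0.01$ for small $H$. Part (a) of Corollary 1 follows from $\psi(s)\asymp(1+s)^{-2}$.

In part (b), $\psi(s)=\frac u2e^{-2us}$. Each client holds a single example, so the batch size has no effect and Assumption 3(ii) covers the unmodified algorithm. □

### B.3 Proof of Theorem 3

Let $G_t=\|\nabla F(z_t)\|$ and $\psi_t=\psi(s_t)$. By (8) and (9) with $g=P$, the iterates stay in $\mathcal S$, and
$$V(z_{t+1})\le V(z_t)-cG_t^2,\qquad \|z_{t+1}-z_t\|\le\gamma G_t\le1. \tag{16}$$
Thus $\sum_tG_t^2<\infty$, and Theorem 1 forces $s_t\to\infty$. Cauchy–Schwarz gives $e^{s_t}\le C\sqrt{1+t}$, so $\psi_t\ge c/\sqrt{1+t}$ by (1).

**Step 1: the iterates follow the valley floor.** Let $D_t=W_t-\psi_t$. By (4), (16), (1) and Lemma 1,
$$D_{t+1}\le D_t-cG_t^2+C\psi_tG_t\le D_t-c'W_t+C'\psi_t^2 .$$
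The second inequality uses Young's inequality, Lemma 2(3) and Lemma 3, and we may take $c'<1$. Eventually $C'\psi_t\le c'$, and from then on $D_{t+1}\le(1-c')D_t$. Therefore
$$W_t\le\psi_t+C(1-c')^t\le C\psi_t. \tag{17}$$

**Step 2: crossing times.** Since $m_1\asymp e^s$ on $\mathcal S$, we can fix $\ell\ge2$ such that any increase of $s$ by at least $\ell-1$ at least doubles $m_1$. For large $j$, let $t_j$ be the first time with $s_t\ge j\ell$, so that $s_{t_j}\le j\ell+1$. Put
$$I_j=\{t_j,\dots,t_{j+1}-1\},\qquad p_j=\psi(j\ell),\qquad \epsilon_j=p_je^{-j\ell}.$$
We have three estimates:
$$\sum_{t\in I_j}G_t^2\le Cp_j,\qquad \sum_{t\in I_j}G_t\ge ce^{j\ell},\qquad \|\nabla\Phi(\theta_t)\|\ge c\,\epsilon_j\quad(t<t_{j+1}).$$
The first follows from (16), (4), (17) and $R'\le C\psi$. The second holds because $m_1$ at least doubles. The third is Theorem 1.

The first two estimates give $|I_j|\ge cp_j/\epsilon_j^2$ by Cauchy–Schwarz. They also give
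$$\min_{t\in I_j}G_t\le\frac{\sum_{I_j}G_t^2}{\sum_{I_j}G_t}\le C\epsilon_j .$$
The first and third give $|I_j|\le Cp_j/\epsilon_j^2$. Successive values of $p_j/\epsilon_j^2$ have ratios in $[e^{2\ell},e^{3\ell}]$. Hence $t_j\asymp t_{j+1}\asymp p_j/\epsilon_j^2$ for large $j$.

For small $\epsilon$, the time $K_\epsilon$ lies in some $I_j$ with $j$ large, and then $c\,\epsilon_j\le\epsilon\le C\epsilon_{j-1}$. By (1), the slope of $\log(\psi(s)e^{-s})$ lies in $[-2,-1]$. So $j\ell=s_\epsilon+O(1)$, and $K_\epsilon\asymp\psi(s_\epsilon)/\epsilon^2$. □

### B.4 Proof of Corollary 2

(a) By Cauchy condensation, $\sum_{k\ge1}2^k\omega(2^{k-1})<\infty$. Let $\nu$ put mass $\frac12$ at $1$, and spread the rest over the points $2^{-k}$ in proportion to $2^k\omega(2^{k-1})$. For $2^{k-1}\le s\le2^k$, the atom at $2^{-k}$ alone gives $\psi(s)\ge c\,\omega(s)$. Since $\psi\le1$, we have $s_\epsilon\le\log\frac1\epsilon$. Hence $\psi(s_\epsilon)\ge c\,\omega(\log\frac1\epsilon)$, and Theorem 3 gives (3).

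(b) Let $F$ be $L$-smooth and $\mu$-strongly concave in $w$, with maximizer $w^*(\theta)$. Then $\nabla\Phi(\theta)=\nabla_\theta F(\theta,w^*(\theta))$, and this gradient is Lipschitz (Lin et al., 2020, Lemma 4.3). So $\|\Delta\|\le(L/\mu)\|\nabla_wF\|$ everywhere, and (10) holds globally.

The function $V\ge\Phi$ is smooth and bounded below. For small steps it decreases by at least $c\|\nabla\Phi(\theta_t)\|^2$ at step $t$. Consequently
$$\int_0^\infty2\epsilon K_\epsilon\,d\epsilon\le\int_0^\infty2\epsilon\,\#\{t:\|\nabla\Phi(\theta_t)\|>\epsilon\}\,d\epsilon=\sum_t\|\nabla\Phi(\theta_t)\|^2<\infty .$$
If (3) held, the substitution $s=\log\frac1\epsilon$ would give $\int_1^\infty\omega<\infty$. □

### B.5 Proof of Proposition 1

Here $\Phi(\theta)=\theta^2/2$, and $w$ stays at zero. Let $H'=\tau H$ and $\gamma'=H'/q$. Define $e$ and $n$ as in Section B.2, for the $\theta$-coordinate and without a cutoff, so that (11) holds.

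Since $\bar g_t=\bar\theta_{t-1}+\bar e_t$, we have $\bar\theta_t=-\sum_{k<t}\pi_{t-k}\bar n_k$, where
$$\pi_j=\gamma'\sum_{l=0}^{j-1}(1-\alpha)^l(1-\gamma')^{j-1-l}\ge(1-\alpha)^j\big(1-(1-\gamma')^j\big).$$
As $\alpha\le1/(4q^2)$, we get $\pi_j\ge\frac34(1-e^{-H'})$ for $q\le j\le q^2$. By orthogonality,
$$\mathbb E\bar\theta_t^2\ge c\,\mathbb E\bar n_q^2\qquad\text{for }2q\le t\le q+q^2 .$$
Since $T=4q^3$, it suffices to bound $\mathbb E\bar n_q^2$ away from zero.

In the first round, let $M_t=\max_{k\le t}|g_{k,i}|$. Then $M_1=1$, $|\theta_{t,i}|\le M_t$, and $M_{t+1}\le(1+2\gamma'+3\alpha)M_t$ for $t+1<q$. So $M_t\le C$ for $t<q$. It follows that $|n_{t,i}|\le C/q$ for $t<q$, with $n_{0,i}=0$.

By (11), the errors $e_{t,i}$ for $t<q$ and the error $\bar e_q$ have second moments $O(1/q)$. The local recursion in the first round is
$$\theta_{t,i}=(1-\gamma')\theta_{t-1,i}-\gamma'\big((-1)^i+e_{t,i}\big).$$
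As $q\to\infty$, we therefore have, in $L^2$,
$$\theta_{q-1,i}\to-(-1)^i(1-e^{-H'}),\qquad \theta_{q,i}=\bar\theta_q\to0 .$$
Finally, $n_{q,i}$ is the mean of $B$ fresh random signs multiplied by $(1-\alpha)\sin\theta_{q-1,i}-\sin\bar\theta_q$. Hence
$$\mathbb E\bar n_q^2\to\frac{\sin^2(1-e^{-H'})}{2B}>0 .\qquad\square$$
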